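# An Approximation Scheme for Multi-Objective Time-Dependent Sequencing with FIFO Processing Times, Bounded Growth and a Polynomial Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A schedule processes items one after another, and the duration and costs of each item depend on when it starts. Dabia et al. (2011) approximate the Pareto front of this problem by trimming a dynamic program. Their guarantee holds if the states record the set of items used, which takes time exponential in the number $N$ of items. We remove this exponential dependence.

We assume FIFO processing times that grow at most linearly, and costs that rise or fall at most like a fixed power of time. For a fixed number of objectives, every feasible schedule is matched to precision $\epsilon$, from both sides and in all objectives. The running time is $R^{O(1/\epsilon)}$ times a polynomial, where $R$ is the horizon measured in a chosen time unit. This is a polynomial-time approximation scheme when $R$ is polynomially bounded.

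Unless P = NP, no fully polynomial scheme exists and the bound on the horizon cannot be dropped. Under the Satisfiability Hypothesis, the exponent $\epsilon^{-1}\log R$ is nearly optimal in each of its two factors.

*Key words:* multi-objective optimization; time-dependent scheduling; approximation scheme; dynamic programming; randomized rounding

## 1. Introduction

A planner who orders jobs on a machine, or tasks in a project, usually weighs the completion time against several kinds of cost. These quantities often depend on the clock: material cools, tariffs change, and a task cannot begin before its release date. The planner then needs a short list of schedules that represents all available trade-offs.

Two features make such a list hard to compute. First, a delay changes the duration of every later item, so early errors do not fade. Second, each item can be used only once. Two partial schedules with almost equal objective values may therefore have very different continuations.

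Dabia et al. (2011) introduced the multi-objective time-dependent optimization problem (MOTDP) and dealt with the first feature. Their Theorem 1 bounds the error of a dynamic program that keeps one partial schedule in each box of the objective space. Their argument overlooks the second feature, as Section 4 explains. It becomes correct when only schedules with the same set of items are compared, but the number of states then grows by a factor of up to $2^N$.

We use a different dynamic program. It scans the items in a fixed order and gives each selected item a nominal starting time, so no set of items has to be remembered. The nominal times are checked against the workloads of a hierarchy of time intervals. These workloads are stored with a constant number of bits per interval on average.

Our contributions are the following. The first three assume FIFO processing times of at most linear growth, and costs that vary at most like a fixed power of time.

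1. **Running time.** We obtain the guarantee of Dabia et al. against all schedules, with the factor $2^N$ replaced by $R^{O(1/\epsilon)}$, where $R$ is the scaled horizon. The running time is polynomial for fixed precision, a fixed number of objectives and polynomially bounded $R$. To our knowledge, no such scheme was known for this model.
2. **Guarantee.** The error bounds are two-sided, so each objective may be minimized or maximized. The earlier additive error, proportional to the starting time, disappears if every item initially takes at least one time unit and $R$ is measured in that unit.
3. **Model.** Costs need not increase with time. Cardinality constraints and precedence chains are respected exactly, and latest starting times up to a factor $1+\epsilon$.
4. **Limits.** Unless P = NP, the fully polynomial running time stated by Dabia et al. is unattainable under their assumptions. So is any constant approximation ratio in polynomial time when the horizon is unrestricted. Under the Satisfiability Hypothesis, neither $1/\epsilon$ nor $\log R$ in our exponent can be replaced by a smaller power of itself.

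Section 2 discusses related work and Section 3 defines the problem. Section 4 gives the assumptions and the new formulation. Section 5 presents the approximation and the main theorem, Section 6 the lower bounds, and Section 7 the conclusions. All proofs are in the Appendix.

## 2. Literature Review

Trimming the states of a dynamic program goes back to Ibarra and Kim (1975). Papadimitriou and Yannakakis (2000) showed that small approximate Pareto sets exist in great generality. For paths in an explicitly given graph, Maristany de las Casas et al. (2021) give a fully polynomial scheme for a class of dynamic FIFO costs. Such schemes remain the faster choice when the state graph is small. For sequencing, the natural state graph is that of Held and Karp (1962), which has $2^N$ nodes.

Time-dependent scheduling is surveyed by Cheng et al. (2004) and Gawiejnowicz (2008). The approximation results that we know concern particular families of functions. For example, Gkikas et al. (2023) treat linear deterioration with a common rate.

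For constant processing times and one objective, Afrati et al. (1999) give an approximation scheme for weighted completion time with release dates. Höhn et al. (2014) attain the optimal cost for arbitrary nondecreasing job costs and a common release date, on a machine that is $1+\epsilon$ times faster. These two results need no bound on the horizon, and we take from them the division of time into geometric windows. Their analyses tolerate a small relative overload in every window, because the resulting delays form a geometric series. When durations are proportional to time, relative delays persist and such overloads can compound.

Our rounding is closest to that of Ashvinkumar (2026) for shortest paths with a fixed number of resources. That work rounds resource consumption at random, optimizes a success probability by dynamic programming, and retrieves a path by conditional expectations (see also Raghavan 1988). We follow the same pattern. Our number $D$ of resources grows with the horizon, however, and a union bound over them would not give a table of size $2^{O(D)}$. We therefore let two opposing players refine the grid adaptively. The analysis uses a function of a running maximum of the type introduced by Azéma and Yor (1979).

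## 3. Definitions, Variables and Background

Let $H$ be a set of $N$ items, let $n$ be the number of objectives, and let $t_0\ge0$ be the starting time. Item $i$, started at time $t$, takes $c_1^i(t)\ge0$ time units and incurs costs $c_r^i(t)\ge0$ for $r=2,\dots,n$.

**Definition 1 (Schedule).** A schedule is a sequence $I=(i_1,\dots,i_k)$ of distinct items. With $t_j=t_{j-1}+c_1^{i_j}(t_{j-1})$, its objective values are
$$f_r(I)=\sum_{j=1}^k c_r^{i_j}(t_{j-1}),\qquad r=1,\dots,n .$$

**Definition 2 (Selection graph).** A selection graph $\Gamma$ is an acyclic digraph with an origin and a terminal. Each arc is blank, carries an item, or carries a separator. No origin–terminal path carries an item twice. The separators cut the items on such a path into *chains*. A schedule is *feasible* if it orders the items of some origin–terminal path and preserves the order within each chain.

The family of all schedules with $k$ items, which is the one in the recursion of Dabia et al., has a selection graph with $O(N^2)$ arcs. Its nodes count the items scanned and the items selected, and a separator follows each item. For $k=N$, $O(N)$ arcs suffice. Omitting separators imposes precedence chains, and a further counter imposes an integer capacity.

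We are given bounds $B_r\ge1$ with $f_r(I)\le B_r$ for all feasible $I$. Running times count arithmetic operations and function evaluations. Finite precision is treated in the Appendix.

**Table 1. Main notation.**

| Symbol | Meaning |
|---|---|
| $N,\ n,\ m$ | Numbers of items, objectives and arcs of $\Gamma$ |
| $\epsilon$ | Precision, $0<\epsilon\le1$ |
| $\sigma$ | Time unit chosen by the user, $0<\sigma\le t_0$ |
| $R$ | Scaled horizon, $2+B_1/\sigma$ |
| $\Lambda$ | $\prod_{r=2}^n(1+\log_2B_r)$ |

## 4. A Dynamic Programming Formulation for the MOTDP

We take $t_0>0$ for now. Corollary 1 covers $t_0=0$.

**Assumption 1 (FIFO and linear growth).** For every item $i$ and all $t_0\le t\le t'$,
$$t+c_1^i(t)\le t'+c_1^i(t')\qquad\text{and}\qquad c_1^i(t')\le (t'/t)\,c_1^i(t).$$

**Assumption 2 (Polynomial variation).** There is a given $\kappa\ge1$ such that, for every item $i$, every $r\ge2$ and all $t_0\le t\le t'$,
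$$(t/t')^{\kappa}c_r^i(t)\le c_r^i(t')\le (t'/t)^{\kappa}c_r^i(t).$$
The cost units are chosen so that every nonzero value of these functions is at least 1.

An instance is *monotone* if, in addition, $\kappa=1$ and the costs $c_r^i$, $r\ge2$, are nondecreasing. Up to the choice of units, these are the assumptions of Dabia et al. They allow linear deterioration with release dates, where item $i$ ends at $(1+\lambda_i)\max\{t,\underline t_i\}+p_i$, and they allow weighted completion times as costs.

For monotone instances and precisions $\epsilon_r$, Theorem 1 of Dabia et al. provides for a schedule $I$ with $k$ items a retained schedule $\tilde I$ of the same stage with
$$f_1(\tilde I)\le(1+\epsilon_1)f_1(I)+\epsilon_1t_0,\qquad f_r(\tilde I)\le(1+\max\{\epsilon_1,\epsilon_r\})f_r(I). \tag{1}$$
The induction appends the last item of $I$ to a representative of the preceding items. That representative may already contain the item.

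For example, let $t_0=1$, $c^1(t)=(1,1)$ and $c^2(t)=(2,10t)$. The schedule $(1)$ dominates $(2)$, so their recursion, trimmed or not, produces only $(1,2)$. Its value is $(3,21)$, whereas $(2,1)$ has value $(3,11)$. Thus (1) fails against the true Pareto front. Trimming separately for each set of items repairs the induction at exponential cost.

Our formulation avoids sets of items. Put
$$\delta=\frac{\epsilon}{6},\qquad q=\Big(1+\frac{\delta}{100\kappa N}\Big)^{N},\qquad t(u)=t_0-\sigma+\sigma q^u\quad(u\ge0).$$
We call $u$ the *clock*. The *size* $g_i(u)$ of item $i$ at clock $u$ is defined by
$$t\big(u+g_i(u)\big)=t(u)+c_1^i(t(u)).$$
Let $S$ be the least power of two with $S\ge\log_qR$. Then $S=O(\kappa\epsilon^{-1}\log R)$, and every feasible schedule ends at a clock below $S$. *Window* $a$ is the interval $[a,a+1)$, for $a=0,\dots,S-1$.

For a set $U$ of windows, the *plan graph* has nodes $(w,a)$, where $w$ is a node of $\Gamma$ and $a\in\{0,\dots,S\}$. The number $a$ is the first window open to the next item of the current chain. The origin is the origin of $\Gamma$ with $a=0$, and all copies of the terminal are merged. Each arc $(w,w')$ of $\Gamma$ gives the following arcs out of $(w,a)$.

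- A blank arc leads to $(w',a)$, and a separator leads to $(w',0)$.
- An arc with item $i$ has one copy for every *nominal start* $v\in\frac1N\mathbb Z$ with $\lfloor v\rfloor\in U$ and $\lfloor v\rfloor\ge a$. If $g_i(v)<6$, the item is *short* and the copy leads to $(w',\lfloor v\rfloor)$. Otherwise the item is *long* and the copy leads to $(w',\lfloor v\rfloor+1)$.

The plan graph is acyclic and has $O(mNS^2)$ arcs. A *plan* is an origin–terminal path in it. The *schedule of a plan* sorts the items by window, puts short items before long ones within a window, and breaks ties by position on the path. This schedule is feasible: windows do not decrease along a chain, and an item that shares a window with its successor is short.

## 5. Approximation Based on Dynamic Programming

### 5.1. Setting up the approximation

A plan is useful when its nominal starts are close to the actual ones. We control this through a vector of workloads. Fix scales $\beta_r\in\{1,2,4,\dots\}$ with $\beta_r\le B_r$, for $r\ge2$. The arc that gives item $i$ the nominal start $v$ receives a vector with three kinds of coordinates.

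- **Load.** For each $\ell=0,\dots,\log_2S$ and each dyadic interval $J=[j2^\ell,(j+1)2^\ell)\subseteq[0,S)$, the coordinate is $(\ell+1)^2g_i(v)$ if $v\in J$, and 0 otherwise.
- **Truncated load.** For each window, the coordinate is $\min\{g_i(v),6\}$ if the window contains $v$, and 0 otherwise.
- **Cost.** For each $r\ge2$, the coordinate is $16\,c_r^i(t(v))/(\delta\beta_r)$.

All other arcs receive the zero vector. The *profile* of a plan is the sum of its arc vectors. Its dimension is $D=3S+n-2$.

We need to find a path whose vector sum is close to a prescribed one. Consider any acyclic digraph with an origin, a terminal and arc vectors $z(e)\in\mathbb R_{\ge0}^D$. For a target $b\in\mathbb Z^D_{\ge0}$, put
$$\Pi(b)=\prod_{d=1}^D(b_d+3).$$
A *resolution* is a vector $\rho\in\{1,2,4,\dots\}^D$. It is *admissible* if $\prod_d\rho_d\le G$, where $G=2^{90D}\Pi(b)$. So a few coordinates may be very fine as long as most are coarse.

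A state $(w,y,\rho,\rho')$ consists of a node, a vector $y$ and two admissible resolutions. Each $y_d$ is a multiple of $1/\max\{\rho_d,\rho'_d\}$ in $[0,b_d+2]$. At the terminal, set $V=1$ if $y\ge b-\mathbf 1$, and $V=0$ otherwise. At other nodes,
$$V(w,y,\rho,\rho')=\max_{\substack{e=(w,w'),\ \hat\rho\ge\rho\\ y+z(e)\le b+2\cdot\mathbf 1}}\ \ \min_{\hat\rho'\ge\rho'}\ \ \mathbb E\,V(w',Y,\hat\rho,\hat\rho'). \tag{2}$$
Here $\hat\rho$ and $\hat\rho'$ are admissible, and an empty maximum is 0. Independently for each $d$, the variable $Y_d$ rounds $y_d+z_d(e)$ to an adjacent multiple of $1/\max\{\hat\rho_d,\hat\rho_d'\}$, preserving the mean. The expectation is computed exactly.

The maximizer's resolution protects a good path from being lost through rounding. The minimizer's resolution prevents a bad path from appearing good.

**The algorithm.** Let $Q=2^{16S}(36/\delta)^{n-1}$.

1. For every $U$ and every choice of scales, build the plan graph. Replace each coordinate of each item arc by a nonnegative multiple of $1/(2N)$ that underestimates it by at most $1/N$. Call the resulting vectors $z(e)$.
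2. For each such graph and every $b$ with $\Pi(b)\le Q$, solve (2). If $V(\text{origin},0,\mathbf1,\mathbf1)\ge2/3$, retrieve a plan as in Lemma 1 and evaluate its schedule.
3. Classify the resulting schedules by the integer parts of $\log_{1+\delta}(1+f_1/\sigma)$ and of $\log_{1+\delta}f_r$, $r\ge2$, treating $f_r=0$ as a separate value. Return one schedule from each class.

Only complete schedules are trimmed in Step 3.

### 5.2. Worst case performance

The first lemma shows that (2) finds the required path.

**Lemma 1.** *For an acyclic digraph with $M$ arcs, recursion (2) can be solved in $M\,\Pi(b)^{O(1)}$ operations, with an exponent independent of $D$.*

*(a) If some origin–terminal path $P^*$ has $\lfloor z(P^*)\rfloor=b$, the initial value is at least $2/3$.*

*(b) If the initial value is at least $2/3$, an origin–terminal path $P$ with $b_d-2<z_d(P)<b_d+3$ for all $d$ can be found deterministically within the same bound.*

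The second lemma shows that errors in the nominal starts do not accumulate.

**Lemma 2.** *Under Assumption 1, each $g_i$ is nonincreasing and each $u\mapsto u+g_i(u)$ is nondecreasing. Let a schedule $(i_1,\dots,i_k)$ pass through the clocks $u_0=0,u_1,\dots,u_k$. Given $v_1,\dots,v_k\ge0$, put $s_j=\sum_{l\le j}g_{i_l}(v_l)$. If $|v_j-s_{j-1}|\le E$ for all $j$, then $|u_j-s_j|\le E$ for all $j$.*

Now fix a feasible schedule $I$ with clocks $u_0,\dots,u_k$. Its *reference plan* follows a path of $\Gamma$ that makes $I$ feasible, and gives item $i_j$ the nominal start $\lfloor Nu_{j-1}\rfloor/N$. Take $U$ to be the set of windows in which items of $I$ start. Choose the scales so that $\beta_r\le f_r(I)<2\beta_r$, with $\beta_r=1$ if $f_r(I)=0$.

**Lemma 3.** *Under Assumptions 1 and 2, the reference plan is a path of this plan graph, and its profile $x^*$ satisfies $\prod_d(x_d^*+3)\le Q$. If another plan in this graph has a profile $x$ with $\|x-x^*\|_\infty<4$, its schedule $I'$ satisfies*
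$$|f_1(I')-f_1(I)|\le\delta\,(f_1(I)+\sigma),\qquad |f_r(I')-f_r(I)|\le\delta f_r(I)\quad(r\ge2).$$

These lemmas give the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let the feasible schedules be given by a selection graph with $m$ arcs, and let $0<\epsilon\le1$ and $0<\sigma\le t_0$. The algorithm is deterministic and performs*
$$m\,N\cdot R^{O(\kappa/\epsilon)}\,(2/\epsilon)^{O(n)}\,\Lambda \tag{3}$$
*operations. It returns at most $O(1/\epsilon)^n\Lambda\log R$ feasible schedules. For every feasible schedule $I$, one of them, $\tilde I$, satisfies*
$$|f_1(\tilde I)-f_1(I)|\le\epsilon\max\{f_1(I),\sigma\},\qquad |f_r(\tilde I)-f_r(I)|\le\epsilon f_r(I)\quad(r\ge2). \tag{4}$$

With $\epsilon=\epsilon_1$ and $\sigma=t_0$, (4) implies (1). For schedules with $k$ items, the factor $mN$ is $O(N^3)$, and for complete permutations it is $O(N^2)$. If $B_1=O(t_0)$, the factor $R^{O(\kappa/\epsilon)}$ is $2^{O(\kappa/\epsilon)}$, so the degree of the polynomial does not depend on $\epsilon$.

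The additive error can be removed, and latest starting times can be added.

**Corollary 1.** *Let $t_0\ge0$, let $c_1^i(t_0)\ge1$ for every item, and let Assumptions 1 and 2 hold from time $t_0+1$ onward. With $O(N)$ times the work in (3), for $R=2+B_1$, one can compute feasible schedules such that every feasible $I$ is matched by one of them with $|f_r(\tilde I)-f_r(I)|\le\epsilon f_r(I)$ for all $r=1,\dots,n$.*

**Corollary 2.** *In the setting of Theorem 1, give each item a latest starting time $\bar t_i$. Within the bound (3), one can compute feasible schedules that start each of their items by $(1+\epsilon)\bar t_i$ and that achieve (4) for every feasible $I$ respecting all $\bar t_i$.*

## 6. Complexity Results

The lower bounds use two objectives, and the feasible schedules are the permutations of $H$. An *$\epsilon$-algorithm* is a deterministic algorithm that returns a permutation whose value $f_2$ is at most $1+\epsilon$ times the minimum. Both (1) and (4) yield such an algorithm.

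The *Satisfiability Hypothesis* (SH) of Stearns and Hunt (1990) states that, for every $\theta>0$, satisfiability of CNF formulas of length $\lambda$ cannot be decided in time $O(2^{\lambda^{1-\theta}})$. We do not use the stronger Exponential Time Hypothesis, whose refutation was reported in 2026 (see MIT Hardness Group et al. 2026).

**Theorem 2.** *Let $0<\theta<1$, and let "poly" denote a polynomial in the input size.*

*(a) Consider monotone instances with constant processing times and polynomially bounded data. Unless P = NP, they have no $\epsilon$-algorithm that is polynomial in the input size and $1/\epsilon$. Under SH, they have none with running time $2^{O((1/\epsilon)^{1-\theta})}\,\mathrm{poly}$. This holds for $t_0=0$, and also for $t_0=\sigma=B_1$, where $R=3$.*

*(b) Under SH, there is a fixed $\epsilon>0$ for which instances satisfying Assumptions 1 and 2 with $\kappa=t_0=\sigma=1$ have no $\epsilon$-algorithm with running time $2^{O((\log R)^{1-\theta})}\,\mathrm{poly}$.*

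*(c) For monotone instances with unrestricted horizon, approximating the minimum of $f_2$ within a factor $2^N$ is NP-hard.*

Parts (a) and (c) hold under the assumptions of Dabia et al. Part (b) uses costs that are not monotone.

## 7. Conclusions

Under FIFO and the two growth conditions, the Pareto front of a time-dependent sequencing problem can be approximated without enumerating sets of items. For fixed $\epsilon$, $\kappa$ and $n$, the work is polynomial in the input size and the scaled horizon. The guarantee is two-sided and allows costs that fall over time. The scheme is not fully polynomial, and Theorem 2 shows that this is unavoidable unless P = NP.

The constants in the exponent are large, and we make no claim about practical speed. Sequence-dependent durations, such as the travel times in the experiments of Dabia et al., lie outside the model. We leave open whether Theorem 2(b) holds for monotone costs.

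## Appendix. Proofs

### Proof of Lemma 1

*Size of the table.* The sum of $\prod_d\rho_d^{-1}$ over all resolutions is $2^D$, so at most $2^DG$ resolutions are admissible. For each pair of resolutions there are at most $\Pi(b)G^2$ vectors $y$, and each expectation has at most $2^D$ terms. Since $2^D\le\Pi(b)$, evaluating (2) in reverse topological order takes $M\,\Pi(b)^{O(1)}$ operations.

*A potential.* A *history* is a sequence of transitions allowed by (2), each with an outcome of positive probability, beginning at the initial state. Let $x$ be the sum of the vectors of its arcs, and put $\Delta=y-x$. The history is *safe* if $\|\Delta\|_\infty<1$ at each of its states.

For a safe history, define
$$\phi(s)=\frac1{1-s}+\frac1{1+s},\qquad Z_d=\phi(\Delta_d)\ge2,$$
and let $\bar Z_d$ be the largest value of $Z_d$ so far. Put
$$\Psi=\sum_{d=1}^D\left[\ln\bar Z_d+\frac{Z_d}{\bar Z_d}+8\Big(1-\frac{x_d}{b_d+3}\Big)\right].$$
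Since $x_d<y_d+1\le b_d+3$, we have $\Psi\ge\sum_d\ln\bar Z_d>0$. Initially $\Psi=(9+\ln2)D<10D$.

The *demand* $\rho^*$ of the history is the resolution in which $\rho_d^*$ is the least power of two not below $(b_d+3)\bar Z_d^2$. It never decreases along a history. If $\Psi\le30D$, it is admissible, because
$$\prod_d\rho^*_d\le2^D\,\Pi(b)\exp(60D)\le G .$$

**Claim.** *Extend a safe history by one transition with $\hat\rho\ge\rho^*$ or $\hat\rho'\ge\rho^*$. Then every outcome is safe, and the expected new potential is at most $\Psi$.*

Fix a coordinate and omit its index. A superscript $+$ marks new values. Let $z$ be the coordinate of the arc, and let $h\le1/((b+3)\bar Z^2)$ be the new grid step. We have $\Delta^+=\Delta+\xi$ with $\mathbb E\xi=0$ and $|\xi|\le h$.

Grids are only refined, so $y$ lies on the new grid. If $\zeta\le z$ is the remainder of $z$ modulo $h$, then
$$\mathbb E\xi^2=\zeta(h-\zeta)\le zh.$$
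Moreover, $1\pm\Delta\ge1/\bar Z$ and $|\xi|\le1/(2\bar Z)$. Each of $1\pm\Delta$ therefore keeps at least half its value, which proves safety.

For $s$ between $\Delta$ and $\Delta^+$ it follows that
$$\phi''(s)=\frac2{(1-s)^3}+\frac2{(1+s)^3}\le16\bar Z^3 .$$
Taylor's formula gives
$$\mathbb EZ^+\le Z+8\bar Z^3zh\le Z+\frac{8\bar Zz}{b+3}.$$
We also have
$$\ln\bar Z^++\frac{Z^+}{\bar Z^+}\le\ln\bar Z+\frac{Z^+}{\bar Z}.$$
This is an equality if $Z^+\le\bar Z$. Otherwise it is the inequality $1+\ln s\le s$ for $s=Z^+/\bar Z$. So the first two terms of the summand of $\Psi$ increase by at most $8z/(b+3)$ in expectation. The third term decreases by exactly this amount, which proves the claim.

*Part (a).* Consider safe histories that follow $P^*$ and whose current state has $\rho\le\rho^*$. We show by backward induction along $P^*$ that
$$V\ge1-\frac{\Psi}{30D}. \tag{5}$$
At the terminal, $y_d>x_d-1\ge b_d-1$ for all $d$, so $V=1$.

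At any other node, (5) is trivial if $\Psi>30D$. Otherwise $\rho^*$ is admissible. The next arc $e$ of $P^*$ is allowed, since $y_d+z_d(e)<z_d(P^*)+1<b_d+2$. Choose $e$ and $\hat\rho=\rho^*$ in (2). Whatever $\hat\rho'$ is, every outcome is again a history of the kind considered. The induction hypothesis and the claim give (5). At the initial state, (5) gives $V\ge2/3$.

*Part (b).* We build a safe history with $\rho'\le\rho^*$ along which
$$\Phi=V-\frac{\Psi}{30D}$$
stays positive. Initially $\Phi>1/3$.

While $\Phi>0$, we have $\Psi<30D$ and $V>0$. Hence $\rho^*$ is admissible and, away from the terminal, the maximum in (2) is attained. Take a maximizing pair $(e,\hat\rho)$ and put $\hat\rho'=\rho^*$. The expected new value of $V$ is at least its current value. By the claim, the same holds for $\Phi$. We inspect the at most $2^D$ outcomes and take one with the largest $\Phi$.

The graph is acyclic, so this process reaches the terminal. There $V>0$, which means $b_d-1\le y_d\le b_d+2$ for all $d$. Safety gives $b_d-2<x_d<b_d+3$.

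It is enough to choose each outcome within $1/(6M)$ of the best, because $\Phi$ then stays above $1/6$. The logarithms are therefore needed only approximately. ∎

### Proof of Lemma 2

With $t=t(u)$,
$$g_i(u)=\log_q\Big(1+\frac{c_1^i(t)}{t}\cdot\frac{t}{t-(t_0-\sigma)}\Big).$$
Both fractions are nonnegative and nonincreasing in $t$, so $g_i$ is nonincreasing. By FIFO, $A_i(u)=u+g_i(u)$ is nondecreasing. Hence all difference quotients of $A_i$ lie in $[0,1]$.

Write $A_{i_j}(u_{j-1})-A_{i_j}(v_j)=\alpha\,(u_{j-1}-v_j)$ with $\alpha\in[0,1]$. Then
$$\begin{aligned}u_j-s_j&=A_{i_j}(u_{j-1})-A_{i_j}(v_j)+v_j-s_{j-1}\\&=\alpha\,(u_{j-1}-s_{j-1})+(1-\alpha)(v_j-s_{j-1}).\end{aligned}$$
The bound follows by induction from $u_0=s_0=0$. ∎

### Proof of Lemma 3

*The reference plan.* Call $g_i(v)$ the nominal size of an item with nominal start $v$. In the reference plan, by Lemma 2, each nominal size exceeds the true size by an amount in $[0,1/N]$. The sum $s_j^*$ of the first $j$ nominal sizes, in the order of $I$, therefore satisfies
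$$u_j\le s_j^*\le u_j+1. \tag{6}$$
Windows do not decrease along a chain. A long item has true size at least 5, so its successor starts in a later window. The reference plan is thus a path of the plan graph.

We bound its three kinds of coordinates. By (6), the total nominal size is at most $2S$. Level $\ell$ has $S/2^\ell$ load coordinates, and the mean of $x_d^*+3$ over them is at most
$$3+2^{\ell+1}(\ell+1)^2\le8^{\ell+1}.$$
By the inequality of arithmetic and geometric means, all load coordinates together contribute at most $8^{S\sum_{\ell\ge0}(\ell+1)2^{-\ell}}=2^{12S}$ to the product.

In any window, the items other than the last have total true size below 1, hence total nominal size below 2. Each truncated load is therefore below 8, and these coordinates contribute at most $11^S\le2^{4S}$.

For $u\le u'$ we have $t(u')/t(u)\le q^{u'-u}$, and $q^\kappa\le\exp(\delta/100)$. Assumption 2 then gives, for all $u,u'\ge0$ and $r\ge2$,
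$$c_r^i(t(u'))\le\exp\big(\delta|u-u'|/100\big)\,c_r^i(t(u)). \tag{7}$$
Each cost coordinate is thus at most $32\exp(\delta/100)/\delta\le33/\delta$, and contributes at most $36/\delta$. Altogether the product is at most $Q$.

*The clocks of the other plan.* Let $W(a)$ and $W^*(a)$ be the total nominal sizes in the windows below $a$, in the other plan and in the reference plan. The interval $[0,a)$ is a disjoint union of dyadic intervals of distinct levels. Hence
$$|W(a)-W^*(a)|\le\sum_{\ell\ge0}\frac4{(\ell+1)^2}<7 .$$
Let $a\in U$, and let $i_j$ be the first item of $I$ that starts in window $a$. By (6), $W^*(a)=s^*_{j-1}\in[a,a+2)$. Therefore
$$a-7<W(a)<a+9.$$

In the other plan, the truncated load of window $a$ is below 12. So this window contains at most one long item, and its short items have total nominal size below 12. The long item, if there is one, comes last.

Number the items in the order of $I'$. Let $v_j$ be their nominal starts, $s_j$ the partial sums of their nominal sizes, and $u_j'$ the clocks of $I'$. If $v_j$ lies in window $a$, then $a\in U$ and $a-7<s_{j-1}<a+21$. Thus $|v_j-s_{j-1}|\le21$, and Lemma 2 gives
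$$|u_j'-s_j|\le21,\qquad |u'_{j-1}-v_j|\le42. \tag{8}$$

*The objectives.* By the load coordinate of $[0,S)$, the total nominal sizes of the two plans differ by less than 4. By (6) and (8), the final clocks of $I$ and $I'$ differ by at most 26. A schedule with final clock $u$ has $f_1+\sigma=\sigma q^u$, and $q^{26}\le\exp(0.26\delta)\le1+\delta$. This proves the bound for $f_1$.

For $r\ge2$, let $F$ and $F^*$ be the sums of $c_r^i(t(v))$ over the other plan and the reference plan. The cost coordinate gives $|F-F^*|<\delta\beta_r/4$. By (7) and (8), $F^*$ is within a factor $\exp(0.01\delta)$ of $f_r(I)$, and $f_r(I')$ is within a factor $\exp(0.42\delta)$ of $F$.

If $f_r(I)=0$, then $F^*=0$ and $F<1$. Nonzero costs are at least 1, so $F=0$ and $f_r(I')=0$. Otherwise $\beta_r\le f_r(I)$, and
$$1-0.68\delta\le\exp(-0.43\delta)-\frac\delta4\le\frac{f_r(I')}{f_r(I)}\le\exp(0.43\delta)\Big(1+\frac\delta4\Big)\le\exp(0.68\delta)\le1+\delta .\qquad∎$$

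### Proof of Theorem 1

*Guarantee.* The schedule of every plan is feasible. Fix a feasible $I$, with its set $U$, its scales and its reference plan $P^*$. Put $b=\lfloor z(P^*)\rfloor$. Since $b\le x^*$, Lemma 3 gives $\Pi(b)\le Q$, so Step 2 considers this target.

By Lemma 1, Step 2 finds a plan $P$ with $\|z(P)-z(P^*)\|_\infty<3$. A plan has at most $N$ item arcs, so each coordinate of its profile exceeds its $z$-sum by an amount in $[0,1]$. The two profiles thus differ by less than 4, and Lemma 3 applies to the schedule of $P$.

Step 3 changes each of $f_1+\sigma,f_2,\dots,f_n$ by a factor of at most $1+\delta$ in either direction. The total relative error in these quantities is at most $3\delta=\epsilon/2$. Since $f_1+\sigma\le2\max\{f_1,\sigma\}$, we obtain (4). Counting the classes of Step 3 gives the bound on the output size.

*Running time.* There are $2^S$ sets $U$ and at most $\Lambda$ choices of scales. Because $\sum_b\Pi(b)^{-2}\le1$, there are at most $Q^2$ targets, and they can be listed coordinate by coordinate. Each call of Lemma 1 costs $mNS^2Q^{O(1)}$ operations. As $2^S=R^{O(\kappa/\epsilon)}$, the total is (3).

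*Finite precision.* Suppose the data are rational and the functions map rationals to rationals in polynomial time. The times $t(v)$ at nominal starts are then rational, and an item is long exactly when $t(v)+c_1^i(t(v))\ge t(v+6)$. Step 1 and the retrieval need logarithms only approximately, and Step 3 needs only rational comparisons. Each rounding probability in (2) is a multiple of $1/(2N)$, so the table entries have polynomially many bits. The bit complexity is therefore polynomial in (3) and the input size. ∎

### Proof of Corollary 1

Fix a first item $i$. Add two bits to the nodes of $\Gamma$, recording whether $i$ has occurred and whether the current chain is still empty. Keep only the paths on which $i$ opens a chain, and make the arcs of $i$ blank. The resulting graph has $O(m)$ arcs and describes exactly the continuations of feasible schedules that begin with $i$.

Apply Theorem 1 to it with starting time $t_0+c_1^i(t_0)\ge t_0+1$ and $\sigma=1$, and put $i$ in front of each output. The first item contributes no error. The error in time is at most
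$$\epsilon\max\{f_1(I)-c_1^i(t_0),\,1\}\le\epsilon f_1(I),$$
and the error in each cost is at most $\epsilon f_r(I)$. Take the union over all $i$, and add the empty schedule if it is feasible. ∎

### Proof of Corollary 2

Delete the item arcs with $t(v)>\bar t_i$. The reference plan of a schedule that respects all $\bar t_i$ survives, because its nominal starts are rounded down. By (8), the matching schedule starts item $i$ no later than
$$t(v+42)\le q^{42}\,t(v)\le(1+\epsilon)\bar t_i.$$
Before Step 3, discard every schedule that violates these relaxed bounds. ∎

### Proof of Theorem 2

We use the quasi-linear PCP theorem (Dinur 2007) in the following form. There are a constant $\gamma>0$ and a polynomial-time map from CNF formulas of length $\lambda$ to 3-CNF formulas with at most $\lambda(\log\lambda)^{O(1)}$ clauses. Satisfiable formulas are mapped to satisfiable ones. Unsatisfiable formulas are mapped to formulas in which every assignment violates more than a fraction $\gamma$ of the clauses.

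*A tiling problem.* The construction is of the interval-selection type (compare Spieksma 1999). Take such a 3-CNF formula with $\mu$ clauses of three literals each, and let variable $x$ occur $d_x\ge1$ times. Put $L=6\mu$. Cut $[0,L)$ into blocks, one of length $d_x$ for each of the literals $x$ and $\bar x$. Give each occurrence of a literal its own unit cell in the block of that literal.

The items have lengths $\ell_i$ and sets $\mathcal A_i\subseteq\{0,\dots,L-1\}$ of preferred starts:

- each variable $x$ has an item of length $d_x$, which prefers the starts of its two blocks;
- each clause has an item of length 1, which prefers the cells of its three occurrences;
- there are $2\mu$ further items of length 1, which prefer every cell.

The lengths sum to $L$. Given a permutation, lay the items consecutively from position 0. Let $\omega$ be the total length of the *misplaced* items, those that do not begin at a preferred start.

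If the formula is satisfiable, some permutation has $\omega=0$. Place each variable item on the block of its false literal, place each clause item on the cell of a true literal, and fill the remaining cells.

Conversely, take any permutation. For each well-placed variable item, declare false the literal whose block it covers, and set the other variables arbitrarily. A violated clause either has a misplaced item or contains a variable whose item is misplaced. So at most $\omega$ clauses are violated. For an unsatisfiable formula, every permutation therefore has $\omega>\gamma\mu$.

Put $\pi_i(u)=\min\{1,\operatorname{dist}(u,\mathcal A_i)\}$. This function is 1-Lipschitz, and at integers it indicates that item $i$ is misplaced.

*Part (a).* Let $t_0\in\{0,L\}$ and
$$c_1^i(t)=\ell_i,\qquad c_2^i(t)=\ell_i\big(t+2L+\pi_i(t-t_0)\big).$$
The cost is piecewise linear. Its slope lies in $[0,2\ell_i]$ and equals $\ell_i$ for $t>2L$. On every piece, $t$ times the slope is at most the cost, so $c_2^i(t)/t$ is nonincreasing. The instance is monotone, with $B_1=L$.

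If item $i$ has position $u_i$, then $\sum_i\ell_iu_i=\sum_{i<j}\ell_i\ell_j$ for every permutation. Hence $f_2=C+\omega$ for a known constant $C<4L^2$.

Take $\epsilon=\gamma/(24L)$. Then $\epsilon C<\gamma\mu$, so an $\epsilon$-algorithm decides satisfiability. Since $1/\epsilon\le\lambda(\log\lambda)^{O(1)}$, both statements follow.

*Part (b).* Let $t_0=1$ and
$$c_1^i(t)=(2^{\ell_i}-1)\,t,\qquad c_2^i(t)=\ell_i\,2^{\pi_i(\log_2t)} .$$
Assumptions 1 and 2 hold with $\kappa=1$. An item at position $u$ starts at time $2^u$. Hence $f_2=L+\omega$ and $R=2^L+1$.

With $\epsilon=\gamma/6$ we have $\epsilon L=\gamma\mu$, so an $\epsilon$-algorithm decides satisfiability. Since $\log R\le\lambda(\log\lambda)^{O(1)}$, the stated running time would contradict SH.

*Part (c).* Consider jobs with positive integer lengths $\ell_i$ and integer start windows $[\underline u_i,\bar u_i]$, where $0\le\underline u_i\le\bar u_i$. Deciding whether they can be sequenced on one machine is strongly NP-complete (Garey and Johnson 1979, problem SS1). Let $K=2^{N+1}N$, $t_0=1$ and
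$$c_1^i(t)=K^{\ell_i}\max\{t,K^{\underline u_i}\}-t,\qquad c_2^i(t)=\max\{1,\,t/K^{\bar u_i}\}.$$
This instance is monotone. Its encoding has polynomial length when the job data are written in unary.

Item $i$ takes the time from $K^u$ to $K^{\max\{u,\underline u_i\}+\ell_i}$. Its cost is 1 if $u\le\bar u_i$, and at least $K$ otherwise. The minimum of $f_2$ is therefore $N$ if the jobs can be sequenced, and more than $2^NN$ if they cannot. ∎
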